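# Random Maximal Horizons in Linear-Quadratic Mean Field Games on Hybrid Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the first time horizon at which a linear-quadratic mean field game on a hybrid network fails to have a unique equilibrium. The network combines a deterministic diffusive graph on a compact manifold with randomly sampled directed links. Although the continuum game is deterministic, this maximal horizon can remain random in the large-network limit. The analysis assumes spectral convergence of the local graph and a trace condition, which on lattices of dimension at most three allows a single random link per node. For positive symmetric kernels commuting with the Laplacian, and under non-degeneracy conditions, the limit law is expressed through the real eigenvalues of finitely many Gaussian matrices. The maximal horizon then converges to that of the continuum game if and only if the first eigenspace to lose solvability has odd dimension. On the circle with a cosine kernel, in an explicit regime of strong anti-coordination, the continuum game is ill-posed at infinitely many horizons, while the network game is well-posed at every horizon with an explicit limiting probability strictly between zero and one.

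## 1 Introduction

Mean Field Game (MFG) theory [2, 3] replaces a large game by a deterministic limit problem. The approach has been extended to dense networks through graphons [4] and to several classes of sparse networks [5, 6, 7]. In Laplexion games [8], interactions between neighboring clusters produce a Laplacian in the limit. Zhang [1] recently introduced a hybrid model in which such a local graph is superimposed with random directed links. For out-degrees of order at least $\log N$, the equilibrium on $N$ nodes is shown there to converge to the solution of a system of Forward-Backward Partial Differential Equations (FBPDEs).

The existence results of [1, 6, 8] rest on contraction conditions, which in [1] restrict the horizon. Some restriction is unavoidable, because a linear-quadratic MFG can lose existence or uniqueness at a critical horizon [9]. On the complete graph, solvability for large populations is decided by a deterministic Riccati equation [10]. It is natural to ask whether the limit also decides solvability on the hybrid network. Let $T_N^*$ and $T^*$ be the first horizons at which the network game and the continuum game, respectively, fail to be uniquely solvable. Does $T_N^*$ converge to $T^*$?

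In general it does not. Consider the ring with equal out-degrees $d\ge1$ and kernel $1+2\rho\cos 2\pi(\alpha-\beta)$, where $-1/2\le\rho<0$. Suppose that the dynamics are damped and that agents have a sufficiently strong incentive to oppose their global neighbors; Corollary 1 gives the exact conditions. The continuum game then has infinitely many critical horizons, and for every $\delta>0$,

$$
\mathbb P(|T_N^*-T^*|<\delta)\to\sqrt{\frac{1-\rho^2}{2-\rho^2}},\qquad
\mathbb P(T_N^*=\infty)\to1-\sqrt{\frac{1-\rho^2}{2-\rho^2}}. \tag{1}
$$

Thus roughly three networks in ten have a unique equilibrium on *every* horizon. The limits are the same for one link per node as for a dense network.

The mechanism is the following. A critical horizon of multiplicity $n$ is a zero of order $n$ of an analytic function. Sampling splits it into $n$ complex zeros, which are located by the eigenvalues of a real Gaussian matrix. Only real zeros are horizons. Since the links are directed, the matrix is not symmetric, and for even $n$ it may have no real eigenvalue.

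Theorem 2 proves this splitting for general manifolds and continuous kernels, at transversal critical horizons that are not already split by the deterministic discretization. Theorem 3 derives the limit law of $T_N^*$ and the parity criterion for positive symmetric kernels commuting with the Laplacian, under non-degeneracy conditions. Theorem 4 controls all horizons simultaneously on flat tori with one unstable eigenspace, under sign and damping conditions. These theorems use the spectral convergence and trace conditions of Section 3.

Several ingredients have precedents. The splitting of a multiple eigenvalue into the spectrum of a Gaussian matrix is known for sampled symmetric integral operators [12] and for outliers of non-Hermitian random matrices [13, 14, 15]. Separated outliers of directed inhomogeneous graphs, which remain real, are studied in [16]. The probability that a matrix with independent standard Gaussian entries has $j$ real eigenvalues was computed by Edelman [17]; his value $1/\sqrt2$ for $2\times2$ matrices is the limit of the first probability in (1) as $\rho\to0$. The smoothing of microscopic noise by a Green's function follows the idea of [18, 19], and the reduction to a finite matrix is the Grushin method [20]. A Fredholm alternative for linear-quadratic MFGs appears in [11]. To our knowledge, the randomness of the limiting maximal horizon, the parity criterion, and the removal of all critical horizons by sampling are new.

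Section 2 fixes notation, and Section 3 describes the network. Section 4 introduces the game and its critical horizons. Section 5 contains the main results, Section 6 gives examples, and Section 7 concludes. Three technical lemmas are proved in the appendices.

## 2 Preliminaries

Let $(\mathcal M,g)$ be a compact connected $p$-dimensional Riemannian manifold without boundary and with unit volume. Write $L^2=L^2(\mathcal M)$. Spaces are complexified when needed, and inner products are conjugate-linear in the first argument. Convergence in distribution is denoted by $\Rightarrow$, and "w.h.p." means with probability tending to one.

Let $\mathfrak h$ be the Hilbert space of locally absolutely continuous functions on $(0,1]$ with

$$
\|y\|_{\mathfrak h}^2\triangleq\int_0^1\big(|y(s)|^2+|sy'(s)|^2\big)\,\mathrm ds<\infty .
$$

For $y\in\mathfrak h$, the function $sy(s)$ belongs to $H^1(0,1)$, and it vanishes at $0$ because $y$ is square-integrable. In particular, $y\mapsto y(1)$ is bounded. Trajectories will lie in $\mathcal H\triangleq\mathfrak h\otimes L^2$. Operators on either factor are identified with their extensions to $\mathcal H$.

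Two standard facts are used. The first is the analytic Fredholm theorem [21, Theorem VI.14]. If a holomorphic family of operators of the form identity plus compact is invertible at one point of a connected open set, then it is invertible outside a set with no accumulation point there.

The second is the bordering identity [20]. Let $\mathcal L$ be a bounded operator on $\mathcal H$, let $\Psi,X:\mathbb C^n\to\mathcal H$ be linear, and suppose that

$$
\mathcal P\triangleq\begin{pmatrix}\mathcal L&X\\ \Psi^*&0\end{pmatrix}
\quad\text{has the inverse}\quad
\begin{pmatrix}Q&Q^+\\ Q^-&-D\end{pmatrix}. \tag{2}
$$

Then $\dim\ker\mathcal L=\dim\ker D$. If $D$ is invertible, then $\mathcal L^{-1}=Q+Q^+D^{-1}Q^-$.

## 3 Random Graph Model

As in [1], the manifold is partitioned into $N$ cells of volume $1/N$ whose maximal diameter tends to zero. Node $q$ is placed at a point $\alpha_q$ of the $q$-th cell. Vectors in $\mathbb R^N$ are identified with step functions. An $N\times N$ matrix is extended by zero on the orthogonal complement of the step functions, after any inverse or power has been taken.

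### 3.1 Local Graph Interaction

Let $\mathbb T_N$ be the Laplacian of the local graph, and fix $\gamma>0$. Define

$$
A_N\triangleq I-\gamma\mathbb T_N,\quad A\triangleq I-\tfrac\gamma2\Delta_g,\quad J_N\triangleq A_N^{-2/5},\quad J\triangleq A^{-2/5},\quad t_N\triangleq\operatorname{tr}J_N^2 .
$$

In place of the moment conditions of [1], spectral convergence is assumed.

**Assumption 1.** The matrix $\mathbb T_N$ is symmetric and negative semidefinite, $\mathbb T_N\mathbf 1=0$, and $\|A_N^{-1}-A^{-1}\|\to0$.

### 3.2 Global Directed Graph Interaction

Let $K\ge0$ be a continuous kernel with $\int K(\alpha,\beta)\,\mathrm dV_g(\beta)=1$, and let $\mathbf G$ be its integral operator. Let $G^{[N]}_{ql}$ be the integral of $K(\alpha_q,\cdot)$ over the $l$-th cell. By uniform continuity, $\|G^{[N]}-\mathbf G\|\to0$.

Node $q$ draws $d_q$ targets $L_1^q,\dots,L_{d_q}^q$ from the $q$-th row of $G^{[N]}$, and all draws are independent. Define

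$$
(M^{[N]}v)_q\triangleq\frac1{d_q}\sum_{j=1}^{d_q}v_{L_j^q},\qquad E_N\triangleq M^{[N]}-G^{[N]} .
$$

Both $M^{[N]}$ and $G^{[N]}$ are row-stochastic, so $E_N\mathbf 1=0$.

**Assumption 2.** There are $d=d(N)\ge1$ and a constant $c_0$ such that $d\le d_q\le c_0d$ for all $q$. The step functions $w_N\triangleq(d/d_q)_q$ converge weakly in $L^2$ to a function $w$.

Necessarily $1/c_0\le w\le1$. Equal degrees give $w=1$. The scale of the sampling noise is

$$
\varepsilon=\varepsilon_N\triangleq(Nd)^{-1/2}.
$$

**Assumption 3.** $\varepsilon_Nt_N\to0$.

**Remark 1.** The *lattice* is the following case. The manifold is $\mathbb R^p/\mathbb Z^p$, $N=\ell^p$, the cells are cubes centered at the nodes $\ell^{-1}\mathbb Z^p$, and $[\mathbb T_Nv]_q=\frac{\ell^2}{2}\sum_{l\sim q}(v_l-v_q)$, with the sum over nearest neighbors. The discrete Fourier modes converge in $L^2$ to the continuum ones. They are eigenvectors of $-\gamma\mathbb T_N$ with eigenvalues

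$$
\lambda^N_\xi=2\gamma\ell^2\sum_i\sin^2(\pi\xi_i/\ell)\ge8\gamma|\xi|^2,\qquad \xi\in\mathbb Z^p\cap(-\ell/2,\ell/2]^p,
$$

and $\lambda_\xi^N\to2\pi^2\gamma|\xi|^2$. Hence Assumption 1 holds. For $p\le3$, the range treated in [1], one has $t_N=\mathcal O(N^{7/15})$, so Assumption 3 holds for every $d\ge1$.

On a general manifold, Assumption 1 follows from the convergence of each eigenvalue and eigenspace, which is proved for suitably scaled proximity graphs in [22]. Since $A^{-1}$ is compact, Assumption 1 implies $t_N=o(N)$. Assumption 3 is therefore automatic in the dense regime $d=\Theta(N)$.

Let $\mathscr W$ be a real Gaussian white noise on $\mathcal M^2$ with control measure $w(\alpha)K(\alpha,\beta)\,\mathrm dV_g(\alpha)\mathrm dV_g(\beta)$. For $u,v\in L^2$, define

$$
\Xi(u,v)\triangleq\mathscr W\Big(\overline{u(\alpha)}\,\big[v(\beta)-\mathbf Gv(\alpha)\big]\Big). \tag{3}
$$

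For $u,v\in\mathcal H$ with components $u_i,v_i\in L^2$ in a real orthonormal basis of $\mathfrak h$, set $\Xi(u,v)\triangleq\sum_i\Xi(u_i,v_i)$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and put $C_K=\|K\|_\infty$. For deterministic $u,v$ in $L^2$ or in $\mathcal H$,*

$$
\begin{gathered}
\mathbb E|\langle u,E_Nv\rangle|^2\le C_K\varepsilon^2\|u\|^2\|v\|^2,\qquad
\mathbb E\|J_NE_NJ_N\|^2\le C_K\varepsilon^2t_N^2,\\
\mathbb E\|J_NE_Nv\|^2+\mathbb E\|J_NE_N^*v\|^2\le2C_K\varepsilon^2t_N\|v\|^2 .
\end{gathered}\tag{4}
$$

*If $u_N\to u$ and $v_N\to v$ are deterministic, then $\varepsilon^{-1}\langle u_N,E_Nv_N\rangle\Rightarrow\Xi(u,v)$, jointly for finitely many such pairs.*

*Proof.* See Appendix A. ∎

## 4 Hybrid Graph Games and Their Critical Horizons

### 4.1 Model Setup

Each node carries an infinite cluster of agents. Let $\bar x_t\in\mathbb R^N$ be the vector of cluster means, and put $z_t=M^{[N]}\bar x_t$. An agent at node $q$ has dynamics and cost

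$$
\mathrm dx_t=\big(ax_t+bu_t+cz_t^q+\gamma(\mathbb T_N\bar x_t)_q\big)\mathrm dt+\sigma\,\mathrm dw_t,
$$

$$
\mathbb E\Big[\int_0^T\big(q_0(x_t-Hz_t^q-\eta)^2+ru_t^2\big)\mathrm dt+q_T(x_T-Hz_T^q-\eta)^2\Big],
$$

where $w_t$ is the agent's own Wiener process. The real coefficients, including $q_T$, do not vary with the horizon. Assume $b\ne0$, $r>0$, $q_0>0$ and $q_T\ge0$, and write $k\triangleq b^2/r$.

An equilibrium is a trajectory $\bar x$ that is reproduced by the agents' best responses. Each agent's problem is strictly convex. By the maximum principle, equilibria correspond to the solutions of the following system (cf. [1, Lemma 2]):

$$
\left\{\begin{aligned}
\dot{\bar x}_t&=(a+\gamma\mathbb T_N+cM^{[N]})\bar x_t-k\theta_t,\qquad \bar x_0\text{ given},\\
-\dot\theta_t&=a\theta_t+q_0\big((I-HM^{[N]})\bar x_t-\eta\mathbf 1\big),\\
\theta_T&=q_T\big((I-HM^{[N]})\bar x_T-\eta\mathbf 1\big).
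\end{aligned}\right.\tag{5}
$$

The *averaged system* is (5) with $G^{[N]}$ in place of $M^{[N]}$. The *continuum system* is the FBPDE system of [1], in which $(\mathbb T_N,M^{[N]})$ is replaced by $(\frac12\Delta_g,\mathbf G)$. Its solutions are mild solutions in $C([0,T];L^2)^2$.

**Definition 1.** A horizon $T>0$ is *critical* for one of these systems if the system with $\bar x_0=0$ and $\eta=0$ has a nonzero solution. The dimension of the solution space is the *multiplicity* of $T$. Let $\Sigma_N$ and $\Sigma$ be the sets of critical horizons of (5) and of the continuum system. The *maximal horizons* are $T_N^*\triangleq\inf\Sigma_N$ and $T^*\triangleq\inf\Sigma$, with $\inf\emptyset=\infty$.

If $T\notin\Sigma_N$, the network game has exactly one equilibrium for all data. If $T\in\Sigma_N$, it has no equilibrium for almost every $\bar x_0$. Indeed, the defect in the terminal condition is an affine function of $(\bar x_0,\theta_0)$, which is onto because the flow of (5) is invertible. The horizon is critical exactly when the coefficient of $\theta_0$ is singular.

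### 4.2 Continuum Limit and Operator Formulation

Define the following operators in the time variable:

$$
(\mathcal Im)_t\triangleq q_Tm_T+q_0\int_t^Tm_u\,\mathrm du,\qquad U\triangleq2a+1-k\mathcal I,\qquad W\triangleq c+kH\mathcal I .
$$

Put $m_t=e^{at}\bar x_t$. The backward equation gives $e^{at}\theta_t=\big(\mathcal I[(I-HM^{[N]})m-\eta e^{a\cdot}\mathbf 1]\big)_t$. Hence (5) is equivalent to

$$
\dot m+A_Nm=(U+WM^{[N]})m+k\eta\,\mathcal I(e^{a\cdot})\mathbf 1,\qquad m_0=\bar x_0. \tag{6}
$$

Rescale time by $t=Ts$. Then $U$ and $W$ become bounded operators on $\mathfrak h$ that are affine in $T$. For $\operatorname{Re}T>0$ and $\mu\ge1$, define

$$
(R(T,\mu)F)(s)\triangleq T\int_0^se^{-T\mu(s-u)}F(u)\,\mathrm du,\qquad \mathcal B_N(T)\triangleq A_N^{4/5}R(T,A_N).
$$

By variation of constants, $y(s)\triangleq J_N^{-1}m_{Ts}$ satisfies $\mathcal L_N(T)y=y_N^0(T)$, where

$$
\begin{aligned}
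\mathcal L_N(T)&\triangleq I-\mathcal B_N(T)\big(UJ_N^2+WJ_NM^{[N]}J_N\big),\\
y_N^0(T)&\triangleq A_N^{2/5}e^{-TsA_N}\bar x_0+k\eta R(T,1)\mathcal I(e^{aT\cdot})\mathbf 1 .
\end{aligned}\tag{7}
$$

Let $\bar{\mathcal L}_N$ be the corresponding operator of the averaged system. Let $\mathcal B$, $\mathcal L$ and $y^0$ be the continuum objects.

**Lemma 2.** *Under Assumption 1, the following hold.*

1. *The families $\mathcal B_N$ and $\mathcal B$ are holomorphic on $\operatorname{Re}T>0$, their values are compact operators on $\mathcal H$, and $\mathcal B_N\to\mathcal B$ in norm, locally uniformly.*
2. *For $0<T\le1$, $\|\mathcal B_N(T)\|+\|\mathcal B(T)\|\le CT^{1/5}$.*
3. *If the initial states converge in $L^2$ and the real horizons $T_N$ tend to $T>0$, then $y_N^0(T_N)\to y^0(T)$ in $\mathcal H$.*
4. *For $T>0$, the solutions of each of the three systems correspond bijectively to the solutions in $\mathcal H$ of its operator equation.*

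*Proof.* See Appendix B. The statements about the continuum system alone do not use Assumption 1. ∎

**Theorem 1.** *The set $\Sigma$ has no accumulation point in $[0,\infty)$. For $T\notin\Sigma$, the continuum system has a unique solution for all $\bar x_0\in L^2$ and $\eta\in\mathbb R$. If $K$ is symmetric and $H\mathbf G\le I$, then $\Sigma$ is empty.*

*Proof.* By Lemma 2, $\mathcal L(T)$ is a holomorphic family of the form identity plus compact, and it is invertible for all small $T>0$. The analytic Fredholm theorem gives the first two claims.

For the last claim, let $m$ solve the homogeneous continuum version of (6). Put $B=-\frac\gamma2\Delta_g-2a-c\mathbf G$, $S=(kq_0(I-H\mathbf G))^{1/2}$ and $v=q_0^{-1}S\mathcal Im$. Then

$$
\dot m=-Bm-Sv,\qquad \dot v=-Sm,\qquad m_0=0,\qquad q_0v_T+q_T\dot v_T=0 .
$$

The generator of this evolution is self-adjoint and bounded above. By the spectral theorem, $u(t)=\langle v_0,v_t\rangle$ is convex. Since $u'(0)=0$, one has $0=q_0u(T)+q_Tu'(T)\ge q_0\|v_0\|^2$. Hence $v_0=0$, and so $m=0$. ∎

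For symmetric kernels, critical horizons therefore require $|H|>1$.

## 5 The Maximal Horizon in the Large Network Limit

### 5.1 Splitting of a Critical Horizon

Let $T_0\in\Sigma$ have multiplicity $n$. Let $\psi_1,\dots,\psi_n$ and $\chi_1,\dots,\chi_n$ be real orthonormal bases of $\ker\mathcal L(T_0)$ and $\ker\mathcal L(T_0)^*$. Let $\Psi,X:\mathbb C^n\to\mathcal H$ have these vectors as columns.

**Definition 2.** The horizon $T_0$ is *transversal* if $\Gamma\triangleq X^*\mathcal L'(T_0)\Psi$ is invertible. It is *unsplit* if, for all large $N$, the averaged system has a critical horizon $\bar T_N$ of multiplicity $n$, with $\bar T_N\to T_0$.

For a transversal horizon, define the real Gaussian matrix

$$
Z\triangleq\Gamma^{-1}\big[\,\Xi(JW^*\mathcal B^*\chi_i,\,J\psi_j)\,\big]_{i,j=1}^n, \tag{8}
$$

with all operators evaluated at $T_0$. Convergence of finite subsets of $\mathbb R$ means convergence of the number of points together with the ordered points.

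**Theorem 2.** *Let Assumptions 1–3 hold. Every compact subset of $[0,\infty)\setminus\Sigma$ is w.h.p. disjoint from $\Sigma_N$. Moreover, let $T_0\in\Sigma$ be transversal with multiplicity $n$, and let $I_\delta=(T_0-\delta,T_0+\delta)$ with $\delta>0$ sufficiently small.*

1. *If $n$ is odd, then $\Sigma_N\cap I_\delta\ne\emptyset$ w.h.p.*
2. *If $T_0$ is unsplit and the eigenvalues of $Z$ are almost surely simple, then*
$$
\sqrt{Nd}\,\big((\Sigma_N\cap I_\delta)-\bar T_N\big)\Rightarrow\operatorname{spec}(Z)\cap\mathbb R .
$$
3. *Suppose that $T_0$ is unsplit, that $\tau\in\mathbb R$ is almost surely not an eigenvalue of $Z$, and that the initial states converge in $L^2$. At the horizon $\bar T_N+\varepsilon\tau$, the network equation has w.h.p. a unique solution $y_N$, and*
$$
\frac{y_N}{\sqrt{Nd}}\Rightarrow\Psi(\tau I-Z)^{-1}\Gamma^{-1}X^*y^0(T_0)\quad\text{in }\mathcal H .
$$
*The limit is nonzero exactly when the continuum system has no solution at $T_0$.*

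*Proof.* **Step 1: Convergence of the operators.** Assumption 1 gives $J_N\to J$ in norm. By Lemma 2, $\bar{\mathcal L}_N\to\mathcal L$ locally uniformly on $\operatorname{Re}T>0$. Furthermore,

$$
\mathcal V_N\triangleq\bar{\mathcal L}_N-\mathcal L_N=\mathcal B_NW\,J_NE_NJ_N ,
$$

and $\|J_NE_NJ_N\|\to0$ in probability by (4) and Assumption 3. Thus $\mathcal L_N\to\mathcal L$ locally uniformly in probability. By Lemma 2(2), there is a fixed $T_1>0$ such that w.h.p. $\mathcal L_N(T)$ is invertible for all $T\in(0,T_1]$. This proves the first assertion.

**Step 2: Reduction to a matrix.** Border $\mathcal L(T)$, $\bar{\mathcal L}_N(T)$ and $\mathcal L_N(T)$ by the fixed maps $X$ and $\Psi$, as in (2). Denote the results by $\mathcal P$, $\bar{\mathcal P}_N$ and $\mathcal P_N$, and label the blocks of their inverses in the same way.

The operator $\mathcal P(T_0)$ is invertible, with $Q^+=\Psi$, $Q^-=X^*$ and $D=0$. Differentiating the inverse gives $D'(T_0)=\Gamma$. Hence $\det D$ has a zero of order $n$ at $T_0$. Choose $\delta<T_0/2$ such that, on $|T-T_0|\le2\delta$, the operator $\mathcal P$ is invertible and $\det D$ has no other zero.

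On this disc, $\bar{\mathcal P}_N^{-1}\to\mathcal P^{-1}$ uniformly, and $\mathcal P_N^{-1}\to\mathcal P^{-1}$ uniformly in probability. By Rouché's theorem, $\det D_N$ has w.h.p. exactly $n$ zeros in $|T-T_0|<\delta$, counted with multiplicity. Its real zeros form $\Sigma_N\cap I_\delta$. Since $D_N$ is real on the real axis, the other zeros occur in conjugate pairs. This proves part 1.

**Step 3: The Gaussian term.** Suppose that $T_0$ is unsplit, so that $\bar D_N(\bar T_N)=0$. The resolvent identity, applied twice at $T=\bar T_N$, gives

$$
-D_N(\bar T_N)=\bar Q_N^-\mathcal V_N\bar Q_N^++\bar Q_N^-\mathcal V_NQ_N\mathcal V_N\bar Q_N^+ . \tag{9}
$$

The columns $\psi_j^N$ of $\bar Q_N^+$ and $\chi_i^N$ of $(\bar Q_N^-)^*$ are deterministic and converge to $\psi_j$ and $\chi_i$. By (4), both $\|\mathcal V_N\psi_j^N\|$ and $\|\mathcal V_N^*\chi_i^N\|$ are $\mathcal O_{\mathbb P}(\varepsilon t_N^{1/2})$. Since $\|Q_N\|=\mathcal O_{\mathbb P}(1)$, the last term in (9) is $\mathcal O_{\mathbb P}(\varepsilon^2t_N)=o_{\mathbb P}(\varepsilon)$.

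The first term has entries $\langle J_NW^*\mathcal B_N^*\chi_i^N,E_NJ_N\psi_j^N\rangle$. Lemma 1 therefore yields

$$
Z_N\triangleq-\varepsilon^{-1}\Gamma^{-1}D_N(\bar T_N)\Rightarrow Z .
$$

By Cauchy's estimates, $D_N'\to D'$ uniformly in probability on $|T-T_0|\le\delta$. Consequently,

$$
\varepsilon^{-1}\Gamma^{-1}D_N(\bar T_N+\varepsilon\tau)=\tau I-Z_N+o_{\mathbb P}(1), \tag{10}
$$

uniformly for $\tau$ in compact subsets of $\mathbb C$.

**Step 4: Conclusion.** By Skorokhod's representation, the convergence of $Z_N$ and of the error in (10) may be taken to be almost sure. By Hurwitz's theorem, $n$ rescaled zeros of $\det D_N$ converge to the eigenvalues of $Z$. Step 2 shows that there are no other zeros in the disc. A non-real eigenvalue attracts a non-real zero. A simple real eigenvalue attracts exactly one zero, which is real by conjugation symmetry. This proves part 2.

For part 3, the bordering identity gives

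$$
\varepsilon y_N=\varepsilon Q_Ny_N^0+Q_N^+(\varepsilon^{-1}D_N)^{-1}Q_N^-y_N^0 .
$$

The limit follows from (10) and Lemma 2(3). Finally, $X^*y^0(T_0)=0$ if and only if $y^0(T_0)$ lies in the range of $\mathcal L(T_0)$. ∎

Part 3 shows that a network which avoids a critical horizon still has, for such data, an equilibrium of size $\sqrt{Nd}$ there. The next lemma shows that symmetry prevents deterministic splitting.

**Lemma 3.** *Let Assumption 1 hold, and let $T_0$ be transversal. Suppose that, for each large $N$, there is a group of isometries of $\mathcal M$ whose action commutes with $\mathbf G$, $A_N^{-1}$ and $G^{[N]}$ and is irreducible over $\mathbb C$ on $\ker\mathcal L(T_0)$. Then $T_0$ is unsplit. In particular, this holds if $n=1$.*

*Proof.* The group commutes with $\mathcal L$ and $\bar{\mathcal L}_N$. Hence $\Gamma$ and $\bar D_N(T)$ both intertwine its representations on $\ker\mathcal L(T_0)$ and $\ker\mathcal L(T_0)^*$. By Schur's lemma, $\Gamma^{-1}\bar D_N(T)$ is a scalar multiple of the identity. The scalar is real for real $T$, and it converges uniformly near $T_0$ to a function of the form $T-T_0+\mathcal O(|T-T_0|^2)$. It therefore has a real zero $\bar T_N\to T_0$. ∎

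### 5.2 The Limit Law

**Assumption 4.** The kernel $K$ is symmetric and positive almost everywhere, and $\mathbf G$ commutes with $A^{-1}$.

This covers positive kernels that depend only on distance on a round sphere or a flat torus, and heat kernels on any manifold. Under Assumption 4, $L^2$ is the orthogonal sum of the finite-dimensional joint eigenspaces $V$ of $-\frac\gamma2\Delta_g$ and $\mathbf G$. These are called *modes*, and the two eigenvalues are denoted by $\lambda_V$ and $\rho_V$.

For a pair $(\lambda,\rho)$, define

$$
\nu\triangleq\tfrac12(\lambda-2a-c\rho),\qquad\kappa\triangleq k(H\rho-1).
$$

On a mode, the homogeneous continuum equation is

$$
\dot m+2\nu m-\kappa\,\mathcal Im=0,\qquad m_0=0 .
$$

Let $f(T;\lambda,\rho)$ be the solution of

$$
f''+2\nu f'+q_0\kappa f=0,\qquad f(0)=1,\quad f'(0)=-q_T\kappa . \tag{11}
$$

A subscript $V$ denotes evaluation at $(\lambda_V,\rho_V)$. Let $T_V\in(0,\infty]$ be the first positive zero of $f_V$. For a real orthonormal basis $(\phi_i)$ of $V$, define

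$$
\Xi_V\triangleq[\Xi(\phi_i,\phi_j)]_{i,j}.
$$

**Lemma 4.** *Under Assumptions 2 and 4, the following hold.*

1. *The set $\Sigma$ consists of the positive zeros of the functions $f_V$. Only the finitely many modes with $\kappa_V>0$ can contribute. Every critical horizon is transversal, and its multiplicity is the total dimension of the modes whose functions vanish there.*
2. *If $T_0\in\Sigma$ belongs to a single mode $V$, then $Z=-(\partial_\rho f/\partial_Tf)\,\Xi_V$ in suitable bases, with the derivatives taken at $(T_0;\lambda_V,\rho_V)$.*
3. *If $cH\ge0$ and $cH\nu_V\ge0$, then each positive zero $T_0$ of $f_V$, regarded as a function of $\rho$, satisfies $H\,\mathrm dT_0/\mathrm d\rho<0$. In particular, $\partial_\rho f\ne0$ there.*
4. *The matrices $\Xi_V$ of finitely many non-constant modes have a joint density that is everywhere positive. For the constant mode, $\Xi_V=0$.*

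*Proof.* If $\kappa\le0$, then $f'(0)\ge0$, and $(e^{2\nu T}f')'\ge0$ as long as $f>0$. Hence $f$ has no positive zero. Since $\mathbf G$ is compact, $\kappa_V>0$ for only finitely many modes.

On $\mathfrak h\otimes V$, the operator $\mathcal L(T)$ acts as $\mathsf L\triangleq I-R(U+\rho W)$, where $R=R(T,1+\lambda)$. Let $S$ solve the differential equation in (11) with $S(0)=0$ and $S'(0)=1$, and put $\psi(s)=S(Ts)$. The function $\dot S+2\nu S-\kappa\mathcal IS$ has zero derivative, and its terminal value is $S'(T)+(2\nu-q_T\kappa)S(T)=f(T)$. Therefore

$$
\mathsf L\psi=f(T)\,R1 . \tag{12}
$$

Conversely, suppose that $\mathsf Ly$ is a multiple of $R1$. Then $y(0)=0$, and differentiating twice shows that $y$ is a multiple of $\psi$. Hence $\ker\mathsf L$ is spanned by $\psi$ when $f(T)=0$ and is trivial otherwise. It also follows that, at a zero of $f$, the function $R1$ is not in the range of $\mathsf L$. A vector $\chi$ spanning $\ker\mathsf L^*$ thus satisfies $\langle\chi,R1\rangle\ne0$.

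Differentiating (12) at such a zero and pairing with $\chi$ gives

$$
\langle\chi,(\partial_T\mathsf L)\psi\rangle=\partial_Tf\,\langle\chi,R1\rangle,\qquad
\langle\chi,RW\psi\rangle=-\partial_\rho f\,\langle\chi,R1\rangle .
$$

The zeros of a nonzero solution of a second-order linear equation are simple, so $\partial_Tf\ne0$. Parts 1 and 2 follow by using the normalized vectors $\psi\otimes\phi_i$ and $\chi\otimes\phi_i$ in Definition 2 and (8).

For part 3, the function $x=-f'/f$ solves $x'=x^2-2\nu x+q_0\kappa$ with $x(0)=q_T\kappa\ge0$. If $T_V<\infty$, then

$$
T_V=\int_{q_T\kappa}^\infty\frac{\mathrm dx}{x^2-2\nu x+q_0\kappa},
$$

and the denominator is positive on the range of integration. This integral has negative derivative in $\kappa$ and positive derivative in $\nu$. Hence $H\,\mathrm dT_V/\mathrm d\rho<0$. Further zeros exist only if $\omega^2\triangleq q_0\kappa-\nu^2>0$, and they are then $T_V+j\pi/\omega$. The claim follows from

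$$
H\,\partial_\rho(\omega^2)=q_0kH^2+cH\nu>0 . \tag{13}
$$

For part 4, a linear combination of the entries equals $\mathscr W(h-\bar h)$. Here $h(\alpha,\beta)=\sum c_{ij}\phi_i(\alpha)\phi_j(\beta)$, and $\bar h$ depends only on $\alpha$. If the variance is zero, then $h=\bar h$ almost everywhere, because $wK>0$ almost everywhere. Integrating in $\beta$ gives $\bar h=0$. Hence $h=0$, and all $c_{ij}$ vanish. The claim for constants follows from $\mathbf G\mathbf 1=\mathbf 1$. ∎

**Theorem 3.** *Let Assumptions 1–4 hold, and let $T^*<\infty$. Suppose that each $T_0\in\Sigma$ belongs to a single mode, is unsplit, and satisfies $\partial_\rho f\neq0$. Then, in $[0,\infty]$,*

$$
T_N^*\Rightarrow\mathcal T\triangleq\min\{T_V:\ \Xi_V\text{ has a real eigenvalue}\}.
$$

*Let $V^*$ be the mode with $T_{V^*}=T^*$.*

1. **Odd multiplicity.** *If $\dim V^*$ is odd, then $T_N^*\to T^*$ in probability.*
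2. **Even multiplicity.** *If $\dim V^*$ is even, then $0<\mathbb P(\mathcal T=T^*)<1$. In particular, $T_N^*$ has no deterministic limit.*

*Proof.* Fix $L\in(0,\infty)\setminus\Sigma$. The set $\Sigma\cap[0,L]$ is finite. At each of its points, $Z$ is a nonzero real multiple of the matrix $\Xi_V$ of the corresponding mode. By Lemma 4(4), the eigenvalues of this matrix are almost surely simple.

Theorem 2(2) applies at all these points jointly, because the convergence in Lemma 1 is joint. The first assertion of Theorem 2 excludes other critical horizons in $[0,L]$. Therefore

$$
\mathbb P(T_N^*\le L)\to\mathbb P\big(\Xi_V\text{ has a real eigenvalue for some }V\text{ with }T_V\le L\big)=\mathbb P(\mathcal T\le L).
$$

A real matrix of odd order has a real eigenvalue, which gives part 1. In even order, the matrices with no real eigenvalue and the matrices with a simple real eigenvalue both form non-empty open sets. Lemma 4(4) gives part 2. ∎

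The condition $\partial_\rho f\ne0$ is automatic when $c=0$.

### 5.3 Solvability on All Horizons

On the event $\mathcal T=\infty$, Theorem 3 only says that critical horizons leave every bounded interval. To exclude them altogether, estimates uniform in $T$ are needed.

**Assumption 5.** The local graph is the lattice of Remark 1. The kernel is $K(\alpha,\beta)=K_0(\alpha-\beta)$, where $K_0$ is positive almost everywhere and invariant under signed permutations of the coordinates. Moreover:

- (a) $H<0$, and either $c=0$, or $p=1$ and $c<0$.
- (b) Exactly one mode $V$ has $\kappa_V\ge0$, and its frequencies form one orbit of the signed permutations.
- (c) $0<\nu_V<(q_0\kappa_V)^{1/2}$, and $2\nu_{V'}>\nu_V$ for every other non-constant mode $V'$.

This implies Assumptions 1 and 4. The mode $V$ is non-constant because $H<0$. Its dimension is even, since its frequencies occur in pairs $\pm\xi$.

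The matrices $-\gamma\mathbb T_N$ and $G^{[N]}$ are symmetric and are diagonal in the discrete Fourier basis. Let $V_N$ be the span of the discrete Fourier modes with the frequencies of $V$. By symmetry, the two matrices act on $V_N$ as scalars $\lambda_N\to\lambda_V$ and $\rho_N\to\rho_V$. Let $\Pi$ be the orthogonal projection onto $V_N$, and let $\Pi'$ be the projection onto the remaining non-constant discrete Fourier modes.

**Lemma 5.** *Let Assumption 5 hold, and fix $L>1$. For $z\in\mathbb C$ with $|z|\le L$ and $|\operatorname{Im}z|\ge1/L$, let $\nu$ and $\kappa$ correspond to the pair $(\lambda_N,\rho_N+\varepsilon z)$. Put $\|m\|_*\triangleq\sup_{t\le T}e^{t\operatorname{Re}\nu}\|m_t\|$. There are $C$ and $N_0$, independent of $T$ and $z$, such that the following hold for all $N\ge N_0$, all $T>0$ and all continuous $F$.*

1. *If $m=\Pi'm$, $m_0=0$ and $\dot m+A_Nm-(U+WG^{[N]})m=F$, then $\|J_N^{-1}m\|_*\le C\|J_NF\|_*$.*
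2. *If $m$ is scalar, $m_0=0$ and $\dot m+2\nu m-\kappa\mathcal Im=F$, then $\|m\|_*\le C\varepsilon^{-1}\|F\|_*$.*

*Proof.* See Appendix C. ∎

**Theorem 4.** *Let Assumptions 2, 3 and 5 hold. Put $\omega_V=(q_0\kappa_V-\nu_V^2)^{1/2}$, and let $\mathsf p_V$ be the probability that $\Xi_V$ has a real eigenvalue. Then $0<\mathsf p_V<1$ and $\Sigma=\{T^*+j\pi/\omega_V:j=0,1,2,\dots\}$. For every $\delta>0$,*

$$
\mathbb P(|T_N^*-T^*|<\delta)\to\mathsf p_V,\qquad\mathbb P(T_N^*=\infty)\to1-\mathsf p_V .
$$

*Proof.* The description of $\Sigma$ follows from Lemma 4. Lattice translations and signed permutations act irreducibly on $V$ for large $N$, because the translations separate its frequencies and the permutations act transitively on them. By Lemmas 3 and 4(3), Theorem 3 applies. This gives $0<\mathsf p_V<1$ and the first limit. It remains to prove

$$
\liminf_{N\to\infty}\mathbb P(\Sigma_N=\emptyset)\ge1-\mathsf p_V .
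$$

Let $\Xi_N$ be the restriction of $\varepsilon^{-1}\Pi E_N$ to $V_N$. In the real Fourier basis, $\Xi_N\Rightarrow\Xi_V$ by Lemma 1. Let $\Omega_L$ be the event that $\|\Xi_N\|<L$ and that every eigenvalue $z$ of $\Xi_N$ satisfies $|\operatorname{Im}z|>1/L$.

On $\Omega_L$, all eigenvalues define the same norm $\|\cdot\|_*$ in Lemma 5, because either $c=0$ or they form one conjugate pair. Moreover,

$$
\|\mathcal Im\|_*\le(q_T+q_0/\operatorname{Re}\nu)\|m\|_* ,
$$

so $W$ is bounded in this norm, uniformly in $T$.

Let $m$ solve the homogeneous version of (6) on any interval $[0,T]$. Since $E_N\mathbf 1=0$,

$$
\dot m+A_Nm-(U+WG^{[N]})m=WE_N(\Pi m+\Pi'm). \tag{14}
$$

Applying $\Pi'$ and Lemma 5(1) gives

$$
\|J_N^{-1}\Pi'm\|_*\le C\|J_NE_NJ_N\|\,\|J_N^{-1}\Pi'm\|_*+C\|J_NE_N\Pi\|\,\|\Pi m\|_* . \tag{15}
$$

Next apply $\Pi$ to (14), and choose an orthonormal basis in which $\Xi_N$ is upper triangular. Each coordinate of $\Pi m$ solves the scalar equation of Lemma 5(2), with $z$ the corresponding diagonal entry. The forcing consists of a coordinate of $W\Pi E_N\Pi'm$ and of $W$ applied to the later coordinates, with coefficients at most $\varepsilon L$. Back substitution gives

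$$
\|\Pi m\|_*\le C\varepsilon^{-1}\|\Pi E_NJ_N\|\,\|J_N^{-1}\Pi'm\|_* . \tag{16}
$$

The constants in (15) and (16) depend on $L$ but not on $T$ or $N$. Since $\Pi$ is deterministic and has fixed rank, (4) yields

$$
\|J_NE_NJ_N\|+\varepsilon^{-1}\|J_NE_N\Pi\|\,\|\Pi E_NJ_N\|=\mathcal O_{\mathbb P}(\varepsilon t_N)=o_{\mathbb P}(1).
$$

This quantity does not involve $T$. Hence, on $\Omega_L$ and outside a single event of vanishing probability, (15) and (16) force $\Pi m=\Pi'm=0$ for every horizon. The solution $m$ is then constant in space. It solves the scalar homogeneous equation with $\kappa=k(H-1)<0$, so it vanishes by the proof of Lemma 4.

It follows that $\liminf\mathbb P(\Sigma_N=\emptyset)\ge\liminf\mathbb P(\Omega_L)$. The conditions defining $\Omega_L$ are open, so the right-hand side is at least the probability that $\Xi_V$ satisfies them. This probability tends to $1-\mathsf p_V$ as $L\to\infty$. ∎

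## 6 Examples

On the circle, the probability $\mathsf p_V$ has a closed form.

**Proposition 1.** *Let $\mathcal M=\mathbb R/\mathbb Z$, let $w$ be constant, and let $K(\alpha,\beta)=K_0(\alpha-\beta)$ with $K_0$ even. Write $\rho_j=\int_0^1K_0(x)\cos(2\pi jx)\,\mathrm dx$. For the mode $V$ with frequencies $\pm j$, where $j\ge1$,*

$$
\mathbb P(\Xi_V\text{ has a real eigenvalue})=\sqrt{\frac{1-\rho_j^2}{2-\rho_j^2-\rho_{2j}}}.
$$

*Proof.* Put $x=\beta-\alpha$. In the basis $e^{\pm2\pi\mathrm ij\alpha}$, formula (3) gives

$$
\Xi_V=\begin{pmatrix}u&\bar v\\ v&\bar u\end{pmatrix},\qquad u=\mathscr W\big(e^{2\pi\mathrm ijx}-\rho_j\big),\quad v=\mathscr W\big(e^{4\pi\mathrm ij\alpha}(e^{2\pi\mathrm ijx}-\rho_j)\big).
$$

The eigenvalues are real exactly when $|v|^2\ge(\operatorname{Im}u)^2$. Integration in $\alpha$ gives $\mathbb Ev^2=\mathbb Euv=\mathbb E\bar uv=0$. Thus $|v|^2$ is independent of $u$ and is exponentially distributed with mean $w(1-\rho_j^2)$. The centered Gaussian variable $\operatorname{Im}u$ has variance $w(1-\rho_{2j})/2$. The required probability is therefore

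$$
\mathbb E\exp\Big(-\frac{(\operatorname{Im}u)^2}{w(1-\rho_j^2)}\Big)=\Big(1+\frac{1-\rho_{2j}}{1-\rho_j^2}\Big)^{-1/2}.\qquad∎
$$

**Corollary 1.** *Consider the ring lattice with any equal out-degrees $d(N)\ge1$ and with $K=1+2\rho\cos2\pi(\alpha-\beta)$, where $-1/2\le\rho<0$. Put $\nu=\pi^2\gamma-a-c\rho/2$. Suppose that*

$$
c\le0,\qquad\nu>0,\qquad q_0k(H\rho-1)>\nu^2 .
$$

*Then $\Sigma$ is infinite and (1) holds.*

*Proof.* The last condition forces $H<0$. Every mode $V'$ of frequency at least two has $\rho_{V'}=0$. Hence $\kappa_{V'}=-k<0$, and $\nu_{V'}\ge\nu$ because $c\rho\ge0$. Assumption 5 therefore holds, and Assumption 3 holds by Remark 1. Apply Theorem 4 and Proposition 1 with $\rho_1=\rho$ and $\rho_2=0$. ∎

For a concrete case, take $a=-1.2$, $b=r=1$, $q_0=q_T=0.5$ and $\gamma=0.001$ from the experiments of [1], and choose $c=0$, $\rho=-0.15$ and $H=-40$. The continuum game is critical at $T\approx0.656+3.086j$, for $j=0,1,2,\dots$. With limiting probability $0.703$, the network first becomes critical near $0.656$. With limiting probability $0.297$, it never does.

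Spheres illustrate the parity criterion. On the round sphere $S^p$, take $K(\alpha,\beta)=1-\alpha\cdot\beta$, with points represented by unit vectors. The coordinate functions span a mode $V$ of dimension $p+1$ with $\rho_V=-1/(p+1)$. All other non-constant modes have $\rho=0$. Let $c=0$, and let $H$ be so negative that $q_0\kappa_V>\nu_V^2$. Then $V$ is the only mode with critical horizons.

Suppose that Assumptions 1–3 hold and that the cells, nodes and local graph are invariant under signed permutations of the coordinates. This group acts irreducibly on $V$, so Lemma 3 and Theorem 3 apply. Hence $T_N^*\to T^*$ in probability if and only if $p$ is even.

## 7 Conclusion

This paper showed that the continuum limit of a hybrid graph game need not determine the horizons on which the network game is solvable. Under the conditions of Theorem 3, the maximal horizon has a deterministic limit exactly when the first critical mode has odd dimension. Under the conditions of Theorem 4, sampling removes every critical horizon with a limiting probability strictly between zero and one.

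Two cases remain open. With several unstable modes, Theorem 3 gives the limit law of $T_N^*$ but does not decide whether $T_N^*$ is infinite with positive probability. Bounded out-degrees on lattices of dimension $p\ge4$ fall outside Assumption 3.

## Appendix A Proof of Lemma 1

For $u,v\in L^2$, let $u_q$ and $v_q$ denote the cell averages. Then

$$
\langle u,E_Nv\rangle=\frac1N\sum_q\frac{\bar u_q}{d_q}\sum_{j=1}^{d_q}\big(v_{L_j^q}-(G^{[N]}v)_q\big). \tag{17}
$$

The summands are independent and centered. Since $G_{ql}^{[N]}\le C_K/N$, one has $\mathbb E|v_{L_j^q}|^2\le C_K\|v\|^2$. This gives the first bound in (4).

Apply this bound with one or both arguments running through $J_Ne_i$, where $(e_i)$ is an orthonormal basis, and sum. Since $\sum_i\|J_Ne_i\|^2=t_N$ and the Hilbert–Schmidt norm dominates the operator norm, the other two bounds follow. For elements of $\mathcal H$, sum over the components; the first bound then follows from the Minkowski and Cauchy–Schwarz inequalities.

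For continuous real $u$ and $v$, each summand of $\varepsilon^{-1}\langle u,E_Nv\rangle$ in (17) is $\mathcal O(\varepsilon)$. The covariance of the sums associated with $(u,v)$ and $(u',v')$ converges to

$$
\int_{\mathcal M}w\,uu'\big(\mathbf G(vv')-\mathbf Gv\,\mathbf Gv'\big)\,\mathrm dV_g ,
$$

because $w_N$ converges weakly and the remaining factor converges uniformly. This is the covariance of (3). The Lindeberg theorem and the Cramér–Wold device give joint convergence.

The forms $\varepsilon^{-1}\langle\cdot,E_N\cdot\rangle$ and $\Xi$ are uniformly bounded as sesquilinear maps into $L^2(\mathbb P)$. The convergence therefore extends by density to $L^2$, to $\mathcal H$, and to convergent deterministic sequences. ∎

## Appendix B Proof of Lemma 2

Let $y=R(T,\mu)F$ with $F\in\mathfrak h$. Then $y'+T\mu y=TF$ and $y(0)=0$. By Young's inequality, the norm of $R(T,\mu)$ on $L^2(0,1)$ is at most

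$$
r_0\triangleq\min\{|T|,\ |T|/(\mu\operatorname{Re}T)\}.
$$

The function $sy'=TsF-T\mu sy$ is absolutely continuous and vanishes at zero. Differentiating it shows that $sy'=R(T,\mu)(F+sF'-\mu y)$. Hence

$$
\|R(T,\mu)\|_{\mathfrak h\to\mathfrak h}\le r_0\,(3+|T|/\operatorname{Re}T). \tag{18}
$$

For real $T$, one has $\mu^{4/5}r_0\le T^{1/5}$. This proves part 2.

The integration operator $\mathsf VF=\int_0^sF$ is compact on $\mathfrak h$, because $\mathsf VF$ and $s(\mathsf VF)'=sF$ are bounded in $H^1(0,1)$ on the unit ball. The operator $I+T\mu\mathsf V$ is injective and therefore invertible. Thus $R(T,\mu)=T(I+T\mu\mathsf V)^{-1}\mathsf V$ is compact, jointly continuous, and holomorphic in $T$.

Define $\Phi(T,x)=x^{-4/5}R(T,1/x)$ for $0<x\le1$, and $\Phi(T,0)=0$. By (18), $\Phi$ is jointly norm-continuous. Moreover, $\mathcal B=\Phi(T,A^{-1})$ and $\mathcal B_N=\Phi(T,A_N^{-1})$, where these operators act eigenspace by eigenspace.

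The Bernstein polynomials of $\Phi(T,\cdot)$ converge uniformly on $[0,1]$, locally uniformly in $T$. They have no constant term, and their coefficients are compact and holomorphic in $T$. Part 1 holds for each of these polynomials, since $A^{-1}$ is compact and $A_N^{-1}\to A^{-1}$ in norm. It therefore holds in the limit.

The same approximation applies to the $\mathfrak h$-valued function $x^{-2/5}e^{-Ts/x}$. Its norm is $\mathcal O(x^{1/10})$, locally uniformly in $T>0$. This proves part 3.

For part 4, the operator equation is the variation-of-constants formula for (6). A solution in $\mathcal H$ has square-integrable forcing, so it defines a continuous mild solution. Conversely, a mild solution $(\bar x,\theta)$ of the continuum system solves a forward equation with constant forcing. The generator is a bounded perturbation of $\operatorname{diag}(\frac\gamma2\Delta_g,0)$, so the semigroup is analytic and $\|t\dot m_t\|$ is bounded. Thus the rescaled trajectory $m$ belongs to $\mathcal H$. The variation-of-constants formula and (18) then give $J^{-1}m\in\mathcal H$. The finite-dimensional cases are immediate. ∎

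## Appendix C Proof of Lemma 5

Write $\hat\nu=\operatorname{Re}\nu$. Then $\hat\nu\to\nu_V>0$, uniformly in $z$.

**Part 1.** Let $\nu_\xi$ and $\kappa_\xi$ be the real parameters of a discrete Fourier mode in the range of $\Pi'$, and put $\mu_\xi=1+\lambda_\xi^N$. There is $c_1>0$ such that, for large $N$ and all these modes,

$$
-k(|H|+1)\le\kappa_\xi\le0,\qquad2\nu_\xi-\hat\nu\ge c_1\mu_\xi . \tag{19}
$$

Indeed, the eigenvalues of $G^{[N]}$ lie in $[-1,1]$. By norm convergence and Assumption 5(b, c), exactly $\dim V$ of them are at most $1/H$, and these belong to $V_N$. This proves the first statement. The second holds for large $|\xi|$ because $\lambda_\xi^N\ge8\gamma|\xi|^2$. For the finitely many remaining frequencies, it follows from Assumption 5(c).

For each such mode, let $P$ solve the Riccati equation

$$
\dot P=2\nu_\xi P+P^2+q_0\kappa_\xi,\qquad P_T=-q_T\kappa_\xi .
$$

By comparison, $P$ exists on $[0,T]$ and satisfies

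$$
0\le P\le\max\{q_T|\kappa_\xi|,(q_0|\kappa_\xi|)^{1/2}\}\le C .
$$

The function $h=-\kappa_\xi\mathcal Im-Pm$ satisfies $\dot h=Ph-PF$ and $h_T=0$. Hence, mode by mode,

$$
h_t=\int_t^Te^{-\int_t^uP}P_uF_u\,\mathrm du,\qquad
m_t=\int_0^te^{-\int_u^t(2\nu_\xi+P)}(F_u-h_u)\,\mathrm du .
$$

The first formula gives $\|J_Nh\|_*\le C\hat\nu^{-1}\|J_NF\|_*$. The second formula and (19) give

$$
\|J_N^{-1}m\|_*\le\|J_N(F-h)\|_*\int_0^\infty\sup_{\mu\ge1}\mu^{4/5}e^{-c_1\mu u}\,\mathrm du .
$$

The integrand is at most $Cu^{-4/5}e^{-c_1u/2}$, which is integrable. This proves part 1.

**Part 2.** After complex conjugation, one may assume $H\operatorname{Im}z>0$. Near $(\lambda_V,\rho_V)$, define the holomorphic functions

$$
\omega=(q_0\kappa-\nu^2)^{1/2},\qquad\varphi=\operatorname{arccot}\frac{q_T\kappa-\nu}{\omega},\qquad\vartheta(T)=\omega T-\varphi ,
$$

with $\omega>0$ and $\varphi\in(0,\pi)$ for real parameters. The solution of (11) is

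$$
f(T)=e^{-\nu T}(\cos\omega T-\cot\varphi\,\sin\omega T),
$$

so for real parameters its first zero is $\varphi/\omega$.

At $(\lambda_V,\rho_V)$, Lemma 4(3) and (13) give $H\partial_\rho\vartheta(T_V)>0$ and $H\partial_\rho\omega>0$. Fix $T_1\in(0,T_V)$ with $H\partial_\rho\vartheta(T_1)>0$. Taylor expansion at the real point $(\lambda_N,\rho_N)$ shows that, for large $N$,

$$
\operatorname{Im}\omega\ge c_2\varepsilon,\qquad\operatorname{Im}\vartheta(T_1)\ge c_2\varepsilon
$$

at $(\lambda_N,\rho_N+\varepsilon z)$, where $c_2>0$ depends on $L$. For $T\ge T_1$, it follows that $\operatorname{Im}\vartheta(T)\ge c_3\varepsilon T$. For $T\le T_1$, the value $\vartheta(T)$ is within $o(1)$ of a fixed compact subset of $(-\pi,0)$. In both cases,

$$
|1-e^{2\mathrm i\vartheta(T)}|\ge c_4\min\{1,\varepsilon T\}. \tag{20}
$$

Now put $s_\pm=-\nu\pm\mathrm i\omega$ and $v_\pm=e^{\nu t}(\kappa\mathcal Im+s_\pm m)$. Since $s_\pm^2+2\nu s_\pm+q_0\kappa=0$, these functions satisfy

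$$
\dot v_\pm=\pm\mathrm i\omega v_\pm+s_\pm e^{\nu t}F,\qquad v_+(0)=v_-(0),\qquad v_-(T)=e^{-2\mathrm i\varphi}v_+(T).
$$

Integrate $v_+$ forward and $v_-$ backward. With $b_T\triangleq\min\{T,\varepsilon^{-1}\}\|F\|_*$, the bound $\operatorname{Im}\omega\ge c_2\varepsilon$ gives

$$
v_+(t)=e^{\mathrm i\omega t}v_+(0)+\mathcal O(b_T),\qquad v_-(t)=e^{\mathrm i\omega(T-t)}v_-(T)+\mathcal O(b_T).
$$

The boundary conditions then imply $(1-e^{2\mathrm i\vartheta(T)})v_+(0)=\mathcal O(b_T)$. By (20), $|v_+(0)|\le C\varepsilon^{-1}\|F\|_*$. The same bound follows for $v_+$ and $v_-$ on all of $[0,T]$. Since $e^{\nu t}m=(v_+-v_-)/(2\mathrm i\omega)$, part 2 is proved. ∎
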